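# Learning Memory Kernels from One Trajectory without Mixing: An Entropy Production Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the error of a memory kernel learned from time averages along one continuously observed trajectory of a generalized Langevin equation. The noise is Gaussian and obeys the fluctuation-dissipation theorem. The kernel has finite total variation, and its spectral density is bounded below by a negative power of the frequency. The force may be nonlinear and may depend on time and velocity. No stationarity, ergodicity or decay rate of the memory is assumed. If the velocity is regular enough and the empirical second moments are bounded and nondegenerate, then with high probability the squared error in an exponentially weighted $L^2$ space is $O((d^2+\Sigma_T^+)/T)$. Here $d$ is the dimension, $T$ is the trajectory length and $\Sigma_T$ is the entropy produced along the trajectory. For potentials with bounded Hessian, spectral decay no faster than quadratic and a warm start, this gives the rate $T^{-1/2}$ with a constant independent of barrier heights. Conversely, for every $\sigma>0$ we construct a system with $\Sigma_T\le\sigma T$ for which no estimator is consistent.

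## 1 Introduction

The generalized Langevin equation (GLE) of Mori and Zwanzig [Mor65, Zwa61] replaces unresolved degrees of freedom by a memory term and a correlated noise. Its memory kernel is usually learned from correlation functions, through rational approximation [LBL16], Prony's method [BSJ+21], or inversion of a Volterra equation [VM22]. In practice the correlation functions are time averages along a trajectory, as in [XCE22]. The systems of interest are often metastable, and the trajectory may be far shorter than the mixing time.

Lang and Lu [LL24] introduced a Sobolev loss for the Volterra equation and bounded the kernel error by the error in the correlation functions. In their experiments, time averages fail for a double-well force and for a power-law kernel. They attribute this to slow mixing and recommend ensembles. They leave open the dependence on the trajectory length and the matrix-valued case. Later work bounds the prediction error by the kernel error [LL25], and gives finite-sample bounds from ensembles of increments that share a history [YGC26]. We know of no earlier guarantee for a single nonlinear trajectory that is independent of mixing.

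Our main contribution is such a guarantee. Time-averaged correlation functions can be far from their ensemble values, but their errors cancel in the Volterra equation, up to an amount controlled by dissipation. Assume finite total variation of the kernel, a polynomial lower bound on its spectral density, and matching regularity of the velocity. Theorem 4.4 states that, with probability $1-\delta$, either an observable condition on second moments fails or the minimizer $\theta_T$ of the Sobolev loss satisfies
$$\|\theta_T-\gamma\|_{L^2(\rho)}^2\le C_*\,\frac{d^2+\Sigma_T^++\log(1/\delta)}{T}.$$
The constant is explicit and involves the force only through the moment condition. For a conservative force, $\Sigma_T$ does not grow with $T$. For potentials with bounded Hessian, quadratic spectral decay and a warm start, we also verify the moment condition, and obtain a sample complexity that is polynomial in $d$ and free of barrier heights. For integrable kernels with quadratic spectral decay, the force may be an unknown combination of given functions.

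The condition $\Sigma_T=o(T)$ is sharp over this class: no positive bound on the entropy production rate suffices, for any estimator. The term $d^2/T$ is also optimal.

Several ideas come from elsewhere. Cugliandolo, Dean and Kurchan [CDK97] bounded the mean violation of the fluctuation-dissipation relation by entropy production, for memoryless friction. Lemma 2.1 is a form of the fluctuation theorem [Cro99, Sei05], known in physics for memory [ZBCK05] and for velocity-dependent forces [KQ07]; our proof follows the Hamiltonian idea of [Jar00]. Pairing forward and backward martingales goes back to Lyons and Zheng [LZ88]. Gaussian mixtures of exponential inequalities come from [PKL04, APS11], and learning without mixing was shown for linear systems in [SMT+18]. The new step is a forward-backward decomposition of the Volterra residual in the Cameron–Martin space of the noise, which needs no Markov structure.

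Section 2 sets up the model and Section 3 defines the estimator. Section 4 proves the error bound and states the lower bounds, whose proofs are in Appendix A. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminary

### 2.1 Generalized Langevin equations (GLE)

Let $X=(x,v)\in\mathbb R^m\times\mathbb R^d$, with $m\ge0$, solve
$$x'=b_0(t,X),\qquad v'=F(t,X)+y,\qquad y(t)=R(t)-\int_0^t\gamma(t-s)v(s)\,ds.\tag{2.1}$$
The case $m=0$ includes the model of [LL24], and $b_0=v$ gives the usual second-order GLE. The drift $b=(b_0,F)$ and its derivative in $X$ are continuous. The noise $R$ is a centered stationary Gaussian process on $\mathbb R$ with continuous paths, and
$$\mathbb E\,R(t)R(s)^\top=\gamma(t-s),\qquad \gamma(-t)=\gamma(t)^\top .$$
Mass and temperature are normalized to one. The initial state has a density $p_0$ and is independent of $R$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\psi\|_1=\int\|\psi\|$. The symbol $*$ denotes convolution over $[0,t]$, and $\star$ denotes convolution over $\mathbb R$.

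**Assumption 1.** The kernel is absolutely continuous, with $\int_{\mathbb R}\|\gamma'\|\le V$. For some $\kappa>0$ and integer $k\ge1$, its spectral measure dominates $\kappa(1+\tau^2)^{-k}I\,d\tau/2\pi$.

**Assumption 2.** Almost surely the solution exists on $[0,T]$ and $v\in C^k[0,T]$.

Both assumptions are in force unless stated otherwise. The regularity is automatic when $k=1$. That case contains every bounded nonconstant completely monotone kernel, such as $(1+|t|)^{-\alpha}$ for any $\alpha>0$. Larger $k$ covers scalar rational spectral densities without real zeros, with smooth $b$.

The noise seen by the equation when it is restarted at time $s$ is
$$R_s(t)=R(s+t)-\int_0^s\gamma(s+t-u)v(u)\,du .$$
Thus
$$y(s+t)=R_s(t)-\int_0^t\gamma(t-r)v(s+r)\,dr.\tag{2.2}$$
The Volterra equation expresses the orthogonality of $R_s(t)$ and $v(s)$. An ensemble average uses it at $s=0$, where it holds by independence. A time average needs it for all $s$, where $R_s$ depends on the trajectory.

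### 2.2 Cameron–Martin space

Let $H$ be the reproducing kernel Hilbert space of $\gamma$, so that $\langle f,\gamma(\cdot-t)p\rangle_H=p\cdot f(t)$. Translations act on $H$ as a strongly continuous unitary group. Fix an orthonormal basis $(\phi_j)$ and realize the noise as $R=\sum_j\xi_j\phi_j$, where $\xi=(\xi_j)$ has the standard Gaussian law $\mathcal N$ on $\mathbb R^{\mathbb N}$. This series converges locally uniformly almost surely [IN68]. By Dini's theorem, $\sum_j\phi_j(t)\phi_j(s)^\top$ converges locally uniformly to $\gamma(t-s)$. Put $\xi(f)=\sum_j\xi_j\langle f,\phi_j\rangle_H$. Then $\xi(\gamma(\cdot-t)p)=p\cdot R(t)$.

Let $D=(1+\partial_t)^k$. Its inverse is convolution with $\ell(r)=r^{k-1}e^{-r}\mathbf 1_{r>0}/(k-1)!$. Assumption 1 and Aronszajn's inclusion theorem [Aro50] show that $H$ contains the Sobolev space $H^k(\mathbb R)$, with
$$\|f\|_H^2\le\kappa^{-1}\|Df\|_2^2.\tag{2.3}$$

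### 2.3 Entropy production

Fix any probability density $p_T$ on $\mathbb R^{m+d}$ and define
$$\Sigma_T=-\int_0^T y\cdot v\,dt-\int_0^T\operatorname{div}_Xb\,dt+\log\frac{p_0(X(0))}{p_T(X(T))}.\tag{2.4}$$
The first term is the heat released to the bath, and the second is the contraction of phase space. When $p_T$ is the law of $X(T)$, this is the total stochastic entropy production. Two other choices are explicit.

- If $b_0=v$, $F=-\nabla U(x)$ and $p_T=\pi\propto e^{-U-|v|^2/2}$, then $\Sigma_T=\log(p_0/\pi)(X(0))$ for every $T$.
- If $m=0$ and $p_0=p_T$ is standard Gaussian, then $\Sigma_T=\int_0^T(F\cdot v-\operatorname{div}F)\,dt$.

Define the outgoing noise by $\xi_j^\dagger=\xi_j-\int_0^T\phi_j\cdot v$, and let $R^\dagger=\sum_j\xi_j^\dagger\phi_j$. Then
$$\xi^\dagger(f)=\xi(f)-\int_0^Tf\cdot v,\qquad y(t)=R^\dagger(t)+\int_t^T\gamma(t-u)v(u)\,du.\tag{2.5}$$

**Lemma 2.1 (Fluctuation relation).** For every Borel function $\Psi\ge0$,
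$$\mathbb E\big[\Psi(X(T),\xi^\dagger)\,e^{-\Sigma_T}\big]\le\int\Psi(X,\xi)\,p_T(X)\,dX\,\mathcal N(d\xi).$$

*Proof.* Let $\mathcal D$ be the set of $(X(0),\xi)$ for which the solution exists on $[0,T]$. Put $W=\int_0^T(y\cdot v+\operatorname{div}b)\,dt$. Replacing $\Psi$ by $\Psi p_T$, we see that it suffices to prove
$$\int_{\mathcal D}\Psi(X(T),\xi^\dagger)\,e^{W}\,dX(0)\,\mathcal N(d\xi)\le\int\Psi\,dX\,\mathcal N(d\xi).\tag{2.6}$$
Consider the finite system
$$X'=b(t,X)+(0,y^n),\qquad y^n=\sum_{j\le n}z_j\phi_j(t),\qquad z_j'=-\phi_j(t)\cdot v,\qquad z_j(0)=\xi_j .$$
Its flow is injective on its domain and has Jacobian $\exp\int\operatorname{div}b$. Moreover $(|z|^2/2)'=-y^n\cdot v$. A change of variables gives (2.6) for this system, with $\xi^\dagger$ replaced by $(z(T),\xi_{n+1},\dots)$.

Eliminating $z$ gives (2.1) with $R$ and $\gamma$ replaced by their partial sums. By Gronwall's inequality, almost everywhere on $\mathcal D$ the finite system has a solution for large $n$, and it converges uniformly to $(X,y)$. Hence $W$ and each coordinate of $\xi^\dagger$ converge. Fatou's lemma proves (2.6) for indicators of open sets. Outer regularity of $dX\,\mathcal N(d\xi)$ extends it to Borel sets, and hence to all $\Psi$. ∎

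## 3 Proposed Method

### 3.1 Observation data

We observe $v$ and the force $F$ along one trajectory on $[0,T]$, with $T\ge1$. This determines $y=v'-F$. Let $w(s)=\sin^{k+1}(\pi s/T)$ on $[0,T]$, and extend $w,v,y$ by zero. With $a=wv$, define
$$h_T(t)=\frac1T\int a(s+t)a(s)^\top ds,\qquad g_T(t)=-\frac1T\int (wy)(s+t)\,a(s)^\top ds.\tag{3.1}$$
These are tapered versions of the correlation functions in [LL24]. Both are $C^1$, since $a$ is.

For fixed $0<\lambda\le\Lambda$, let $\mathcal G_T$ be the event
$$h_T(0)\succeq\lambda I,\qquad \frac1T\int_0^T\Big(yy^\top+\sum_{j=0}^kv^{(j)}v^{(j)\top}\Big)dt\preceq\Lambda I .$$
It can be checked from the data.

### 3.2 Sobolev norm loss function

Fix $\omega>0$ and let $\rho(dt)=e^{-2\omega t}dt$ on $[0,\infty)$. For $\alpha_1\ge0$ and $\alpha_2>0$, the estimator $\theta_T$ minimizes over $L^2(\rho)$ the loss
$$\mathcal E(\theta)=\alpha_1\|g_T-g_T(0)-\theta*h_T\|_{L^2(\rho)}^2+\alpha_2\|g_T'-(\theta*h_T)'\|_{L^2(\rho)}^2 .$$
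This is the loss of [LL24], with the constant $g_T(0)$ removed.

### 3.3 An unknown force term

Suppose that $X$ is observed and $F=\Phi(t,X)\mathbf c$. Here $\Phi$ is a known $C^1$ function with values in $\mathbb R^{d\times p}$, and $\mathbf c\in\mathbb R^p$ is unknown. We first compute
$$\tilde{\mathbf c}=\operatorname*{arg\,min}_{\mathbf c'}\int_0^Tw^2|v'-\Phi\mathbf c'|^2dt+|\mathbf c'|^2 .$$
We then use $\tilde y=v'-\Phi\tilde{\mathbf c}$ in (3.1), and denote the resulting estimator by $\tilde\theta_T$.

## 4 Identifiability

Below, $C_k$ denotes constants that depend only on $k$, and $\hat f$ is the Laplace transform.

### 4.1 Coercivity

In [LL24], coercivity rests on an assumed lower bound for a Laplace transform. For $h_T$ it follows from positive definiteness.

**Theorem 4.1.** On $\mathcal G_T$, the map $f\mapsto(f*h_T)'$ is an isomorphism of $L^2(\rho)$. With $\Omega^2=C_k\Lambda/\lambda$,
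$$\|f\|_{L^2(\rho)}\le\lambda^{-1}(1+\Omega/\omega)^2\,\|(f*h_T)'\|_{L^2(\rho)} .$$

*Proof.* The Laplace transform identifies $L^2(\rho)$ with the Hardy space of $\operatorname{Re}z>\omega$. There the map is right multiplication by the bounded function $z\hat h_T(z)$. We bound its smallest singular value for $\operatorname{Re}z\ge\omega$.

For a unit vector $q\in\mathbb C^d$, the function $q^*h_Tq$ is positive definite. Its spectral measure has mass $M\ge\lambda$ and second moment $T^{-1}\int|q^*a'|^2\le C_k\Lambda$. Let $\nu$ be this measure divided by $M$. Write $(z-i\tau)^{-1}=\Gamma+f_0(\tau)$ with $\int f_0\,d\nu=0$. Then $q^*\hat h_T(z)q=M\Gamma$ and
$$(z-i\tau)f_0=1-(z-i\tau)\Gamma .$$
Multiply by $\bar f_0$, integrate, and take real parts. This gives $\omega\|f_0\|_{L^2(\nu)}\le\Omega|\Gamma|$. Integrating the identity itself then gives
$$1\le|\Gamma|\,(|z|+\Omega+\Omega^2/\omega).$$
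Since $|z|\ge\omega$, we obtain $|q^*z\hat h_T(z)q|\ge\lambda(1+\Omega/\omega)^{-2}$. ∎

Consequently, on $\mathcal G_T$ the estimator is the unique solution of $\theta_T*h_T=g_T-g_T(0)$. In terms of the residual $\Delta=\gamma*h_T-g_T$,
$$(\gamma-\theta_T)*h_T=\Delta-\Delta(0).\tag{4.1}$$
It remains to bound $\Delta'$.

### 4.2 Orthogonality along one trajectory

Call $A$ an *instrument* if $A(s)=\mathsf A(s,X(s))$ on $[0,T]$ for a continuous $\mathbb R^d$-valued function $\mathsf A$, and its extension by zero is almost surely in $C^k(\mathbb R)$. An instrument is determined by $X(0)$ and the past of $R$. By (2.5), it is also determined by $X(T)$ and the future of $R^\dagger$.

For a matrix function $\psi$ with columns in $H$, define $Y_\psi$ by $p\cdot Y_\psi(s)=\xi(\psi(\cdot-s)p)$. This process is stationary and mean-square continuous, and we take a measurable version. For $\psi\in L^1\cap L^2$, set
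$$I(\psi)=\int DA(s)\cdot Y_{\ell\star\psi}(s)\,ds,\qquad I^\dagger(\psi)=I(\psi)-\int_0^T(\psi\star A)\cdot v .$$
By (2.3), $\mathbb E|Y_{\ell\star\psi}(s)|^2\le\kappa^{-1}\|\psi\|_2^2$. Thus both maps are linear and continuous in probability on $L^1\cap L^2$.

If the columns of $\psi$ also lie in $H$, then $Y_{\ell\star\psi}(s)=\int\ell(r)Y_\psi(s+r)\,dr$. Since $\ell\star DA=A$, in that case
$$I(\psi)=\int A(s)\cdot Y_\psi(s)\,ds.\tag{4.2}$$

**Lemma 4.2.** Let $A$ be an instrument, $\psi\in L^1\cap L^2$, and $Q(\psi)=\kappa^{-1}\|\psi\star DA\|_2^2$.

1. If $\psi$ vanishes on $(-\infty,0)$, then $\mathbb E\exp\big(I(\psi)-\frac12Q(\psi)\big)\le1$.
2. If $\psi$ vanishes on $(0,\infty)$, then $\mathbb E\exp\big(I^\dagger(\psi)-\frac12Q(\psi)-\Sigma_T\big)\le1$.

*Proof.* By continuity and Fatou's lemma, we may take $\psi$ smooth and compactly supported in the open half-line. For $s_j=jT/n$, $0\le j<n$, put
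$$S_n=\frac Tn\sum_jA(s_j)\cdot Y_\psi(s_j),\qquad U_n=\frac Tn\sum_j\psi(\cdot-s_j)A(s_j)\in H .$$
By (4.2), $S_n\to I(\psi)$ in probability. Also $U_n\to\psi\star A$ in $H$ almost surely, and $\|\psi\star A\|_H^2\le Q(\psi)$ by (2.3).

1\. Let $H_l$ be the closed span of the functions $\gamma(\cdot-t)p$ with $t\le s_l$, and let $H_n=H$. Let $\Pi_l$ project onto $H_{l+1}\ominus H_l$. Let $\mathcal F_l$ be generated by $X(0)$ and $\xi|_{H_l}$.

The vector $A(s_j)$ is $\mathcal F_j$-measurable. The function $\psi(\cdot-s_j)p$ vanishes on $(-\infty,s_j]$, so it is orthogonal to $H_j$. Hence $\Pi_lU_n$ involves only indices $j\le l$ and is $\mathcal F_l$-measurable. Decomposing along the $\Pi_l$ writes $S_n$ as a sum of terms. The $l$-th term is $\mathcal F_{l+1}$-measurable and, given $\mathcal F_l$, is centered Gaussian with variance $\|\Pi_lU_n\|_H^2$. Therefore
$$\mathbb E\exp\big(S_n-\tfrac12\|U_n\|_H^2\big)=1,$$
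and Fatou's lemma gives the claim.

2\. Given $(\bar X,\xi)$, solve backward from $X(T)=\bar X$ the equation
$$X'(t)=b(t,X)+\Big(0,\ R(t)+\int_t^T\gamma(t-u)v(u)\,du\Big).$$
Let $\bar A_j=\mathsf A(s_j,X(s_j))$ if this solution reaches $s_j$, and $\bar A_j=0$ otherwise. It is a Borel function of $\bar X$ and $R|_{[s_j,T]}$. Let $\Psi(\bar X,\xi)$ be the exponential in part 1, with $\bar A_j$ in place of $A(s_j)$.

The argument of part 1 with time reversed shows that $\Psi$ has integral one under $p_T\otimes\mathcal N$. By (2.5) and uniqueness, the backward solution with data $(X(T),\xi^\dagger)$ is the original trajectory. Hence
$$\Psi(X(T),\xi^\dagger)=\exp\Big(S_n-\int_0^TU_n\cdot v-\tfrac12\|U_n\|_H^2\Big).$$
Apply Lemma 2.1 and then Fatou's lemma. ∎

We now split the restarted noise into a forward part and a backward part. Write $\psi_\pm=\psi\mathbf 1_{\mathbb R_\pm}$.

**Proposition 4.3.** Let $A$ be an instrument. Suppose that a finite sum $\psi=\sum_ic_i\gamma(\cdot-t_i)$ is integrable, and put $J=\sum_ic_i\int A(s)\cdot R_s(t_i)\,ds$. Then $J=I(\psi_+)+I^\dagger(\psi_-)$ and
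$$\mathbb E\exp\big(J-Q(\psi_+)-Q(\psi_-)-\tfrac12\Sigma_T\big)\le1.\tag{4.3}$$
Moreover, for every $t\ge0$,
$$\mathbb E\exp\Big(\frac{d}{dt}\int A(s)\cdot R_s(t)\,ds-\frac{V^2}{\kappa}\|DA\|_2^2-\tfrac12\Sigma_T\Big)\le1.\tag{4.4}$$

*Proof.* The function $\psi$ is bounded, so it lies in $L^2$, and its columns lie in $H$. By (4.2), $I(\psi)=\sum_ic_i\int A(s)\cdot R(s+t_i)\,ds$. Since $\gamma(-t)^\top=\gamma(t)$,
$$\int_0^T(\psi_-\star A)\cdot v=\sum_ic_i\int A(s)\cdot\int_0^s\gamma(s+t_i-u)v(u)\,du\,ds .$$
Subtracting proves the decomposition. Apply Lemma 4.2 to $2\psi_+$ and $2\psi_-$, and use the Cauchy–Schwarz inequality, to get (4.3).

For (4.4), take $\psi=(\gamma(\cdot-t-\epsilon)-\gamma(\cdot-t))/\epsilon$. Then $\|\psi\|_1\le V$, so Young's inequality gives $Q(\psi_+)+Q(\psi_-)\le\kappa^{-1}V^2\|DA\|_2^2$. The function $t\mapsto\int A\cdot R_s(t)\,ds$ is $C^1$, because $A\in C^1_c$ and $\gamma'\in L^1$. Let $\epsilon\to0$ and use Fatou's lemma. ∎

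### 4.3 Error bound

**Theorem 4.4.** Let Assumptions 1 and 2 hold, $T\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, either $\mathcal G_T$ fails or
$$\|\theta_T-\gamma\|_{L^2(\rho)}^2\le C_*\,\frac{d^2+\Sigma_T^++\log(1/\delta)}{T},$$
where $\Sigma_T^+=\max(\Sigma_T,0)$ and
$$C_*=C_k\,\frac{\Lambda}{\lambda^2\omega}\Big(1+\frac{\Lambda}{\lambda\omega^2}\Big)^2\Big(\frac{V^2}{\kappa}+\Lambda+\frac{\Lambda V^2}{\omega^2}\Big).$$

*Proof.* **Step 1: the residual.** Put $K(t,u)=\int w(s+t)R_s(u)a(s)^\top ds$. By (3.1) and (2.2),
$$T\Delta(t)=K(t,t)+\int\!\!\int_0^t\gamma(t-r)\big(w(s+r)-w(s+t)\big)v(s+r)\,dr\;a(s)^\top ds.\tag{4.5}$$
Let $\mathbf J(t)=\partial_uK(t,u)|_{u=t}$. Differentiate (4.5), and use (2.2) again to combine the terms containing $w'$. This gives
$$T\Delta'(t)=\mathbf J(t)+\int\Big[(w'y)(s+t)+\int_0^t\gamma'(t-r)\big(w(s+r)-w(s+t)\big)v(s+r)\,dr\Big]a(s)^\top ds .$$
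On $\mathcal G_T$, every vector function $f$ satisfies
$$\Big|\frac1T\int fa^\top\Big|^2\le\frac\Lambda T\int|f|^2,\qquad\Big|\frac1T\int fa'^\top\Big|^2\le\frac{C_k\Lambda}T\int|f|^2.\tag{4.6}$$
Since $|w'|\le C_k/T$, it follows that on $\mathcal G_T$
$$|\Delta'(t)-\mathbf J(t)/T|\le C_k\sqrt d\,\Lambda(1+Vt)/T.\tag{4.7}$$

**Step 2: the main term.** Fix $t$ and $B\in\mathbb R^{d\times d}$, and use the instrument $A(s)=w(s+t)w(s)Bv(s)$. Then $\int A\cdot R_s(u)\,ds=\langle B,K(t,u)\rangle$. On $\mathcal G_T$ we have $\|DA\|_2^2\le C_k\Lambda T|B|^2$. With $\nu=C_kV^2\Lambda T/\kappa$, inequality (4.4) gives
$$\mathbb E\,\mathbf 1_{\mathcal G_T}\exp\big(\langle B,\mathbf J(t)\rangle-\nu|B|^2-\tfrac12\Sigma_T\big)\le1 .$$
Integrating against the Gaussian density proportional to $e^{-\nu|B|^2}$ yields
$$\mathbb E\,\mathbf 1_{\mathcal G_T}\exp\big(|\mathbf J(t)|^2/(8\nu)-\tfrac12\Sigma_T\big)\le2^{d^2/2}.$$
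Average over $t$ with the probability measure $2\omega\rho$, and apply Jensen's and Markov's inequalities. With probability at least $1-\delta$, either $\mathcal G_T$ fails or
$$\|\mathbf J\|_{L^2(\rho)}^2\le\frac{2\nu}{\omega}\big(d^2\log2+\Sigma_T+2\log(1/\delta)\big).$$

**Step 3.** This estimate and (4.7) bound $\|\Delta'\|_{L^2(\rho)}$. The claim follows from (4.1) and Theorem 4.1. ∎

In particular, $\theta_T$ is consistent whenever $\mathbb P(\mathcal G_T)\to1$ and $\Sigma_T/T\to0$ in probability. The next result learns the force as well. It does not require the trajectory to explore the region where the columns of $\Phi$ differ.

**Theorem 4.5.** In the setting of Section 3.3, suppose also that $k=1$ and $\gamma\in L^1$. Let $\mathbf M=I+\int_0^Tw^2\Phi^\top\Phi\,dt$. With probability at least $1-2\delta$, either $\mathcal G_T$ fails or
$$\|\tilde\theta_T-\gamma\|_{L^2(\rho)}^2\le C\,\frac{d^2+\log\det\mathbf M+|\mathbf c|^2+\Sigma_T^++\log(1/\delta)}{T}.$$
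The constant depends only on $\kappa,V,\|\gamma\|_1,\lambda,\Lambda,\omega$. For bounded $\Phi$, $\log\det\mathbf M=O(p\log(1+T))$.

*Proof.* Let $\mathbf u=\int w^2\Phi^\top y\,dt$. Apply (4.3) with $\psi=\gamma$ and $A=w^2\Phi B$, where $B\in\mathbb R^p$. Since $R_s(0)=y(s)$, we have $J=B\cdot\mathbf u$. The measures $D\psi_\pm$ have total variation at most $\|\gamma\|_1+2V$. Hence
$$Q(\psi_+)+Q(\psi_-)\le C_0\|A\|_2^2\le C_0B^\top(\mathbf M-I)B .$$
Integrate (4.3) against the density proportional to $e^{-C_0|B|^2}$. With probability at least $1-\delta$,
$$\mathbf u^\top\mathbf M^{-1}\mathbf u\le2C_0\big(\log\det\mathbf M+\Sigma_T+2\log(1/\delta)\big).$$
Since $\tilde{\mathbf c}-\mathbf c=\mathbf M^{-1}(\mathbf u-\mathbf c)$, we have $\int w^2|\tilde y-y|^2\le2\mathbf u^\top\mathbf M^{-1}\mathbf u+2|\mathbf c|^2$.

Finally, $g_T'(t)=T^{-1}\int(wy)(s+t)a'(s)^\top ds$. By (4.6), replacing $y$ by $\tilde y$ changes it by at most $(C\Lambda T^{-1}\int w^2|\tilde y-y|^2)^{1/2}$. Theorems 4.1 and 4.4 complete the proof. ∎

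**Remark 4.6 (Ensembles).** For $M$ independent trajectories, average $h_T$, $g_T$ and the matrices in $\mathcal G_T$, and add the entropy productions. The inequalities (4.4) multiply. The same proof then gives the bound $C_*[(d^2+\Sigma_T^++\log(1/\delta))/(MT)+d/T^2]$.

### 4.4 Ill-posed regimes

The dependence on dissipation cannot be removed by choosing another estimator.

**Theorem 4.7.** There are absolute constants $\kappa,V,\lambda,\Lambda,C$, and $c=c(\omega)>0$, for which the following hold. All systems below satisfy Assumptions 1 and 2 with $k=1$ and these constants, and have $\mathbb P(\mathcal G_T)\to1$. Estimators may use $b$ and the whole path $X|_{[0,T]}$.

1. For every $\sigma>0$ there are a linear drift with $m=d=1$ and two distinct kernels, with $\Sigma_T\le\sigma T$ for all $T$, such that the two laws of $(X(t))_{t\ge0}$ are mutually absolutely continuous. No estimator is consistent for both.
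2. For $1\le j\le d$ there is a family with a common drift and $\Sigma_T\le jT$, on which every estimator has, for some member, squared $L^2(\rho)$ error at least $cj$ with probability at least $c$.
3. For $T\ge Cd$ there is a family with $F=0$, $\Sigma_T=0$ and $\mathbb P(\mathcal G_T)\ge1-e^{-T/C}$, on which the same holds with squared error $cd^2/T$.

For $\theta_T$ there is also a converse for each individual system.

**Proposition 4.8.** Suppose that $\gamma\in L^1$, $\mathbb P(\mathcal G_T)\to1$, and $\Sigma_T/T\to\sigma$ in probability. Suppose that $-T^{-1}\int_0^Ty\cdot v\to q$ almost surely. Here $\sigma$ and $q$ are finite constants. If $q\ne0$, then $\theta_T$ does not converge to $\gamma$ in probability.

*Proof.* Assume that it does. On $\mathcal G_T$ we have $\|h_T\|\le\Lambda$, so (4.1) gives $\Delta(t)-\Delta(0)\to0$ for each $t$. Also
$$\operatorname{tr}\Delta(0)=\frac1T\int w^2\,y\cdot v\to-c_wq,\qquad c_w=\int_0^1\sin^{2k+2}(\pi s)\,ds .$$
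Take $A=w(\cdot+t)wv$ and $\psi=\gamma(\cdot-t)$. By (4.5) and Proposition 4.3, on $\mathcal G_T$,
$$T\operatorname{tr}\Delta(t)=I(\psi_+)+I^\dagger(\psi_-)+O(1).$$
Lemma 4.2 applied to $\pm\psi_+/\sqrt T$ gives $I(\psi_+)=O_{\mathbb P}(\sqrt T)$. Applied to $\pm\psi_-/\|\psi_-\|_1$, it gives
$$|I^\dagger(\psi_-)|\le\|\psi_-\|_1\big(CT+\Sigma_T+O_{\mathbb P}(1)\big),$$
with $C$ independent of $t$. Hence $c_w|q|\le(C+|\sigma|)\int_t^\infty\|\gamma\|$ for every $t$, which forces $q=0$. ∎

## 5 Examples

### 5.1 Multi-well potentials

For conservative forces, the event $\mathcal G_T$ can also be verified without mixing.

**Corollary 5.1.** Let Assumption 1 hold with $k=1$. Let $b_0=v$ and $F=-\nabla U(x)$, where $U\in C^2$, $\|\nabla^2U\|\le L$ and $e^{-U}$ is integrable. Suppose $p_0\le e^K\pi$, and put $N=d+K+\log(1/\delta)$. For every $T\ge1$, with probability at least $1-\delta$,
$$\|\theta_T-\gamma\|_{L^2(\rho)}^2\le C\,N^{18}/T .$$
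The constant depends only on $\kappa,V,\|\gamma(0)\|,L,\omega$. The same holds for the free particle, with $m=0$, $F=0$ and $\pi$ standard Gaussian.

The exponent 18 is not optimized. The trajectory may start in any well of Gibbs mass at least $e^{-K}$ and never leave it.

*Proof.* It suffices to take $p_0=p_T=\pi$ and failure probability $\delta e^{-K}$. Then $\Sigma_T=0$. Each of the finitely many events below is chosen to fail with probability at most $e^{-3N}$.

**Upper moments.** Apply Lemma 2.1 on $[0,t]$. Domination between probability measures is equality, so $(X(t),\xi^\dagger)$ has law $\pi\otimes\mathcal N$. Hence $v(t)$ is standard Gaussian, and by (2.5), $y(t)$ is centered Gaussian with covariance $\gamma(0)$. The inequality
$$U(x-p)\le U(x)-p\cdot\nabla U(x)+L|p|^2/2$$
gives $\mathbb Ee^{p\cdot\nabla U(x(t))}\le e^{L|p|^2/2}$. Thus each of these three vectors $Y$ satisfies $\mathbb Ee^{|Y|^2/C}\le2^{d/2}$. Jensen's inequality in time and Markov's inequality give
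$$\frac1T\int_0^T(|y|^2+|v|^2+|v'|^2)\le\Lambda:=CN .$$

**Lower moments.** Let $P=v'-R$. Then $P'=-\nabla^2U\,v-\gamma(0)v-\gamma'*v$, so $\int_0^T|P'|^2\le CNT$. Fix a nonzero $\eta\in C_c^\infty(0,1)$, and let $\epsilon=c_0/N$ with $c_0$ small. For $0\le j<n=\lfloor T/(2\epsilon)\rfloor$, put
$$\eta_j(s)=\eta\big((s-T/4)/\epsilon-j\big),\qquad G_j=\int\eta_j'R=-\int\eta_j''v+\int\eta_jP' .$$
For $f=\sum_jp_j\eta_j'$ with $p_j\in\mathbb R^d$, Assumption 1 and the Cauchy–Schwarz inequality give
$$\operatorname{Var}\int f\cdot R\ge\kappa\,\|f\|_2^4/\|f\|_{H^1}^2\ge c\epsilon\sum_j|p_j|^2 .$$
So the $n\times d$ matrix with rows $G_j$ has the law of $\sqrt{c\epsilon}\,\mathbf Z+\mathbf Z'$, where $\mathbf Z$ is standard Gaussian and independent of $\mathbf Z'$. Project onto an $(n-d)$-dimensional subspace orthogonal to the columns of $\mathbf Z'$. The projection of $\mathbf Z$ has smallest singular value at least $\sqrt{n-d}-\sqrt d-u$, with probability at least $1-e^{-u^2/2}$ [DS01]. Since $n\ge TN/(4c_0)$, we obtain for all unit vectors $q$
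$$cT\le\sum_j(q\cdot G_j)^2\le C\epsilon^{-3}\int_{T/4}^{3T/4}(q\cdot v)^2+C\epsilon NT .$$
For small $c_0$ the last term is absorbed. As $w\ge1/2$ on $[T/4,3T/4]$, the event $\mathcal G_T$ holds with $\lambda=cN^{-3}$. Then $C_*\le CN^{16}$, and Theorem 4.4 applies. ∎

### 5.2 Force term and drift

Let $b_0=v$ and $F=F(t,x)$, which includes periodic driving. Then $\operatorname{div}b=0$. If the boundary term in (2.4) is $o(T)$, the rates in Proposition 4.8 satisfy $q=\sigma$. Under the hypotheses of that proposition, $\theta_T$ is therefore consistent if and only if $\sigma=0$.

Fast mixing does not help. Take $m=0$, $d=1$, $F=-\mu v$ with $0<\mu\le1$, $\gamma=e^{-|t|}$, and $p_0=p_T$ standard Gaussian. Then
$$v'=-\mu v+y,\qquad dy=-(v+y)\,dt+\sqrt2\,dW .$$
This process mixes exponentially, with stationary moments $\mathbb Ev^2=(1+\mu)^{-2}$ and $\mathbb Evy=\mu\,\mathbb Ev^2$. Hence $\Sigma_T/T\to\mu(1-(1+\mu)^{-2})\le2\mu^2$.

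The restarted noise $R_s(t)$ equals $e^{-t}y(s)$ plus a centered term independent of the past. So $\Delta(t)/h_T(0)\to\mu e^{-t}$. Evaluating (4.1) at $t=1$ gives
$$\liminf_{T\to\infty}\|\theta_T-\gamma\|_{L^2(\rho)}\ge(1-e^{-1})e^{-\omega}\mu .$$
Thus $\theta_T$ attains the order $\Sigma_T/T$ in Theorem 4.4, even at small rates.

The double-well force $F=4v-v^3$ in [LL24] also acts on the velocity, so it is not conservative. Its entropy production has integrand $Fv-F'$, which equals 8 at the bottom of either well.

### 5.3 Power-law memory kernel

Corollary 5.1 covers arbitrarily slow power laws. The kernel $\gamma=(1-3t^2)/(1+t^2)^3$ of [LL24] fails for a reason unrelated to its tail: its spectral density $\frac\pi2\tau^2e^{-|\tau|}$ vanishes at zero. Such zeros are known to break ergodicity [BHZ05].

Take $F=0$ and $p_0=p_T$ standard Gaussian, so that $\Sigma_T=0$. Then $v$ is stationary Gaussian, and its covariance satisfies $\hat h=1/(z+\hat\gamma)$ [Kub66]. The spectral measure of $v$ has a single atom, at zero, of mass $M=\lim_{z\downarrow0}z\hat h(z)=2/3$. Thus $v$ is the sum of a constant $Z\sim N(0,M)$ and an independent ergodic process. It follows that
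$$h_T\to c_w(h+Z^2-M),\qquad g_T\to c_w\,\gamma*h,\qquad \Delta(t)-\Delta(0)\to c_w(Z^2-M)\int_0^t\gamma .$$
By (4.1), $\theta_T$ is inconsistent.

The same argument applies to $\gamma=(1-|t|)e^{-|t|}$, with $M=1/2$. Its spectral density $4\tau^2/(1+\tau^2)^2$ violates Assumption 1 only near zero. So the spectral hypothesis cannot be dropped from Theorem 4.4.

## 6 Conclusion and future work

Under Assumptions 1 and 2 and an observable moment condition, the error of the Sobolev estimator along one trajectory is controlled by entropy production. The mixing time does not enter. A vanishing entropy production rate gives consistency, and no positive bound on that rate does so over the whole class.

Three questions are not settled here.

- In fixed dimension and at a small rate $\sigma$, the order $\sigma$ of the squared error is sharp for $\theta_T$. For arbitrary estimators we prove only that the worst-case error is positive.
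- Spectral densities that decay faster than every power, such as that of a Gaussian kernel, are not covered.
- The trajectory is observed continuously and without noise. We do not derive rates in the sampling step or the observation noise.

## Appendix A. Proof of Theorem 4.7

### A.1 Indistinguishable kernels at small dissipation

The construction multiplies a reflection coefficient by two different all-pass factors, a device from broadband matching [Fan50].

**The kernels.** Let $\epsilon\le\sigma/2$ be small, and put $\zeta=z/\epsilon$, $u=z+(z+1)^{-1}$ and $c_\epsilon=(1+3\epsilon)/4$. With $(P_1,Q_1)=(1,\zeta)$ and $(P_2,Q_2)=(\zeta,\zeta^2+1)$, define for $j=1,2$
$$Z=\zeta+\frac1u,\qquad B_j=\zeta+\frac{P_j}{Q_j},\qquad Z_j=\frac{ZB_j+1}{Z+B_j},\qquad\hat\gamma_j=\frac{c_\epsilon}{Z_j-\zeta/2}-z .$$
On the imaginary axis $B_j$ is imaginary. Hence
$$\Big|\frac{Z_j-1}{Z_j+1}\Big|=\Big|\frac{Z-1}{Z+1}\cdot\frac{B_j-1}{B_j+1}\Big|=\Big|\frac{Z-1}{Z+1}\Big|\quad\text{there.}\tag{A.1}$$
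Expanding gives $\hat\gamma_j=M_j/E_j$, where
$$E_1=\zeta^2+3u\zeta+2,\qquad M_1=\frac{\zeta^2}{z+1}+2c_\epsilon(u+\zeta)-2z,$$
$$E_2=\zeta^3+3u\zeta^2+3\zeta+2u,\qquad M_2=\frac{\zeta^3+\zeta}{z+1}+zu+2c_\epsilon(\zeta^2+u\zeta+1)-2z\zeta .$$

For small $\epsilon$, we have $|E_j|\asymp(1+|\zeta|)^{j+1}$ on $\operatorname{Re}z\ge0$, with absolute constants. For large $|\zeta|$ this follows from $|u|\le1+\epsilon|\zeta|$. For bounded $\zeta$, $u\to1$ as $\epsilon\to0$, and the limits $(\zeta+1)(\zeta+2)$ and $(\zeta+2)(\zeta^2+\zeta+1)$ have no zeros in this half-plane. The corresponding limits of $\hat\gamma_1$ and $\hat\gamma_2$ differ, so the kernels are distinct.

It follows that $\hat\gamma_j$ is a stable rational function of degree at most four, with $|\hat\gamma_j(z)|\le C/(1+|z|)$ on $\operatorname{Re}z\ge0$. For a stable rational function of degree $n$, the regular part of the impulse response has $L^1$ norm at most $2n$ times the $H^\infty$ norm [GCP88]. Applied to $z\hat\gamma_j$, this bounds $\|\gamma_j'\|_1$ by an absolute constant. Also $\gamma_j(0)\le C$.

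From $Z_j=B_j+(1-B_j^2)/(Z+B_j)$ we compute
$$\operatorname{Re}\hat\gamma_j(i\tau)=4c_\epsilon\,\frac{|Q_j|^2+|\zeta Q_j+P_j|^2}{(1+\tau^2)\,|E_j|^2}\ge\frac c{1+\tau^2}.$$
The even extensions of the $\gamma_j$ therefore satisfy Assumption 1 uniformly in $\epsilon$.

**The dynamics.** Let $\beta^2=2\epsilon c_\epsilon$, and consider
$$x'=-2\epsilon x+\beta v,\qquad v'=-\beta x+y,$$
with $p_0=p_T$ standard Gaussian. Then $\Sigma_T=2\epsilon\int_0^T(1-x^2)\,dt\le\sigma T$.

Fix $j$, and write $\hat\gamma_j=\mathsf p/\mathsf q$ in lowest terms, with $\deg\mathsf q=n$. Factor $2\operatorname{Re}\hat\gamma_j=|\mathsf r/\mathsf q|^2$ on the imaginary axis, choosing the real polynomial $\mathsf r$ with all zeros in the open right half-plane. A minimal realization of $\mathsf r/\mathsf q$, normalized to have stationary covariance $I$, gives
$$y=\mathsf c^\top Y,\qquad dY=(\mathsf MY-\mathsf cv)\,dt+\mathsf b\,dW,\qquad\mathsf M+\mathsf M^\top+\mathsf b\mathsf b^\top=0 .$$
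Thus $(x,v,Y)$ is a linear diffusion in $\mathbb R^{n+2}$, started from the standard Gaussian law.

Its transfer function from the noise to $x$ is $\beta\mathsf r/\mathsf d$, where
$$\mathsf d=(z+2\epsilon)\,\mathsf q\,\Big(z+\hat\gamma_j+\frac{\beta^2}{z+2\epsilon}\Big).$$
The last factor has positive real part on $\operatorname{Re}z\ge0$. So $\mathsf d$ is a stable polynomial of degree $n+2$, coprime to $\mathsf r$. The system is therefore minimal, and hence stable and controllable. It has a nondegenerate Gaussian invariant law. Its path law on $[0,\infty)$ is equivalent to the stationary one, since only the initial densities differ.

We have $z+2\epsilon+\beta^2/(z+\hat\gamma_j)=2\epsilon(1+Z_j)$. So the stationary spectral density of $x$ is
$$\frac{\operatorname{Re}Z_j}{\epsilon\,|1+Z_j|^2}=\frac1{4\epsilon}\Big(1-\Big|\frac{Z_j-1}{Z_j+1}\Big|^2\Big).$$
By (A.1) it does not depend on $j$. Since $v=(x'+2\epsilon x)/\beta$, the two stationary laws of $X$ coincide. The two original laws are therefore equivalent. An estimator consistent for both would have a subsequence with two different almost sure limits, which is impossible.

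**The moment condition.** The Lyapunov equation shows that the stationary covariance of $(x,v,Y)$ is at most $I$. This bounds the second moments of $v$, $y$ and $v'$. The spectral density of $v$ is
$$2\operatorname{Re}\hat\gamma_j\,\big/\,\big|z+\hat\gamma_j+\beta^2/(z+2\epsilon)\big|^2,$$
which is bounded below for $\tau\in[1,2]$ uniformly in $\epsilon$. The ergodic theorem gives $\mathbb P(\mathcal G_T)\to1$ with absolute $\lambda,\Lambda$. This proves part 1.

### A.2 Lower bounds in dimension $d$

For part 2, take $j$ independent copies of this example with a fixed $\epsilon\le1/2$. Give the other $d-j$ coordinates zero force and the kernel $e^{-|t|}$. Choose the kernel of each copy by an independent fair coin. By equivalence, every test errs on each copy with probability at least $c$, uniformly in $T$. So every estimator is closer to the wrong kernel on at least $cj/2$ copies with probability at least $c/2$. This proves part 2.

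For part 3, let $m=0$, $F=0$ and $p_0=p_T$ be standard Gaussian. For symmetric $S$ with $\|S-I\|\le1/2$, put $\gamma_S(t)=Se^{-S^{-1}|t|}$. Assumption 1 holds with $\kappa=1/2$ and $V=3$. The pair $(v,y)$ is the stationary diffusion
$$v'=y,\qquad dy=-(Sv+S^{-1}y)\,dt+\sqrt2\,dW,$$
with covariance $\operatorname{diag}(I,S)$. Its spectral densities are uniformly bounded. The Hanson–Wright inequality and a net over directions [Ver18] give $\mathbb P(\mathcal G_T)\ge1-e^{-T/C}$ for $T\ge Cd$.

By Girsanov's theorem, the relative entropy of its law on $[0,T]$ with respect to the law for $S=I$ is at most $CT|S-I|^2$. At $z=\omega+1$ we have $\hat\gamma_S(z)=f(S)$, where $f(s)=s^2/(zs+1)$ has derivative bounded below on $[1/2,3/2]$. Hence
$$\|\gamma_S-\gamma_{S'}\|_{L^2(\rho)}\ge|f(S)-f(S')|\ge c\,|S-S'| .$$

There are at least $\max(3,e^{cd^2})$ symmetric matrices $B$ with $\|B\|\le1$ and mutual Frobenius distances at least $c\sqrt d$. For large $d$ they come from a Varshamov–Gilbert selection among scaled sign matrices, and for bounded $d$ from multiples of $I$. Take $S=I+c_1\sqrt{d/T}\,B$ with $c_1$ small. The relative entropies are at most $Cc_1^2d^2$, and the kernels are separated by $cc_1d/\sqrt T$. Fano's method [Tsy09, Chapter 2] proves part 3. ∎
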